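# Min-based and product-based graphs of the same positive possibility distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A possibility distribution can be described by a logical base, by a min-based graph or by a product-based graph. This paper asks which distributions have a sparse description for the minimum and for the product at the same time. Variables are binary and distributions are positive, i.e., no interpretation is completely excluded. Suppose that a distribution has a base whose clauses have at most $w$ literals (for instance, one coming from a min-based graph with fewer than $w$ parents per node), and a product-based graph with fewer than $d$ parents per node. We show that it depends on at most $w\min_{0<r\le1}(1+r)^d r^{-w}$ variables, and that this bound is optimal within a factor $4w^{3/2}$. Hence both translations are expensive for every sparse input with many relevant variables. Such a distribution also has a decision tree of depth at most $wd$ and takes at most $(ed)^w$ values. When graphs of both kinds are given and follow a common ordering of the variables, the possibility of a conjunction of literals can be computed in polynomial time.

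## 1 Introduction

Possibility theory has two standard notions of conditioning, based on the minimum and on the product. Each has its chain rule and its directed graphs. Benferhat, Dubois, Garcia and Prade [1, 2] translate both kinds of graphs into possibilistic logic bases, and bases into min-based graphs. The translation of bases into product-based graphs is given in [3]. The three formats thus have the same expressive power, but their costs differ. In the running example of [1], the same tables give 6 clauses with the minimum and 13 with the product, and the complexity of the second translation is left for future work. For the related translation of Markov logic networks into possibilistic logic, an exponential increase is unavoidable in the worst case [8].

Worst cases do not tell us whether the two kinds of graphs share a useful class of models. One might expect a large family of distributions to be sparse for both chain rules, so that knowledge acquired in one form could be processed in the other. We show that, for positive distributions over binary variables, this family is very small.

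Call the *width* of a graph the largest number of parents of a node, plus one, and let $n$ be the number of variables on which the distribution depends. Then:

- if there is a min-based graph of width $w$ and $n\ge w2^w$, every product-based graph has width at least $(w/e)(n/w)^{1/w}$;
- if there is a product-based graph of width $d$, every min-based graph has width at least $n/2^d$, and every clausal base has at least $2^{n/2^d}-1$ clauses.

These statements hold for every choice of positive degrees and for all orderings of the variables. Both bounds on the width are optimal within a factor 4.

The closest earlier results concern Boolean functions. Nisan and Szegedy [12] prove that a Boolean function of degree $d$ depends on at most $d2^{d-1}$ variables, and this is improved to $O(2^d)$ in [6, 14]. Their argument, combined with the usual bound on the sensitivity of short clauses [4], gives $n\le w2^d$ in our setting. This only forces a logarithmic number of parents in the product-based graph, so it leaves room for tables of polynomial size. Our main result replaces $2^d$ by essentially $\sum_{j\le w}\binom dj$, which is the right quantity up to a factor polynomial in $w$. To our knowledge, this inequality is new even for Boolean functions. Its proof is related to Tuza's inequality for pairs of sets [13] and to the random restrictions of decision lists used by Lovett, Wu and Zhang [9].

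Section 2 recalls bases and graphs. Section 3 bounds the number of variables. Section 4 shows that the bound is nearly reached, and derives the cost of the translations. Section 5 describes the same distributions by decision trees. Section 6 deals with inference when both graphs are available.

## 2 Background

### 2.1 Possibilistic knowledge bases

Let $V=\{A_1,\dots,A_N\}$ be a set of binary variables and $\Omega$ the set of interpretations. The literals of $A$ are $a$ and $\neg a$. In arithmetic expressions, $A$ stands for 1 or 0. A set of literals is read as a conjunction.

Possibility distributions $\pi:\Omega\to[0,1]$ are assumed to be normal, i.e., to take the value 1. We write $\Pi(E)=\max\{\pi(\omega):\omega\models E\}$. The distribution is *positive* if it never takes the value 0.

A *base* $\Sigma$ is a finite set of pairs $(C\ \alpha)$, where $C$ is a clause and $\alpha\in(0,1]$ is its certainty. It defines

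$$\pi_\Sigma(\omega)=1-\max\{\alpha:(C\ \alpha)\in\Sigma,\ \omega\not\models C\},\qquad \max\emptyset=0.$$

The *width* of $\Sigma$ is the largest number of literals in a clause. Apart from tautologies, positivity means that no clause is completely certain.

For each $\omega$, choose a most certain clause falsified by $\omega$, and let $t(\omega)$ be the set of the negations of its literals. If no clause is falsified, let $t(\omega)=\emptyset$. We call $t(\omega)$ the *reason* of $\omega$. If $\Sigma$ has width at most $w$ and $\pi=\pi_\Sigma$, then

$$\omega\models t(\omega),\qquad |t(\omega)|\le w,\qquad \omega'\models t(\omega)\ \Rightarrow\ \pi(\omega')\le\pi(\omega).\tag{1}$$

**Definition 1:** A variable is *critical* in $\omega$ if changing its value in $\omega$ strictly increases $\pi$. It is *relevant* if it is critical in some interpretation, that is, if $\pi$ depends on it. The number of relevant variables is denoted by $n$.

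By (1), every variable which is critical in $\omega$ occurs in $t(\omega)$.

### 2.2 Possibilistic graphs

A possibilistic graph is a directed acyclic graph on $V$ with a table at each node $A$. For each assignment $u$ of the parents of $A$, the table gives two degrees $\Pi(a\mid u)$ and $\Pi(\neg a\mid u)$ in $[0,1]$, whose maximum is 1. An interpretation selects one entry in each table. Its possibility is the minimum of these entries in a *min-based* graph, and their product in a *product-based* graph. By the two chain rules, every distribution has a graph of each kind on any complete acyclic graph [1].

The *family* of a node consists of the node and its parents. The *width* of the graph is the largest size of a family.

A min-based graph of width $w$ is equivalent to a base of width at most $w$. Indeed, each entry $\Pi(x\mid u)=\alpha<1$ gives the formula $(\neg x\vee\neg u\ \ 1-\alpha)$ [1, Proposition 2].

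For a positive distribution, let $\kappa=-\log_2\pi$. Like every real function on $\Omega$, it has a unique expression as a multilinear polynomial in $A_1,\dots,A_N$. If $\pi$ has a product-based graph of width at most $d$, all the entries are positive, and $\kappa$ is a sum of functions of at most $d$ variables each. Therefore

$$\deg\kappa\le d.\tag{2}$$

### 2.3 Distributions with two representations

**Definition 2:** Let $w,d\ge1$ be integers. A distribution is of *type* $(w,d)$ if it is positive, has a base of width at most $w$, and has a product-based graph of width at most $d$.

This covers positive distributions with a min-based graph of width $w$ and a product-based graph of width $d$. The two graphs may order the variables differently.

**Example 1:** The base $\{(\neg a_i\ \ 1/2):i\le N\}$ has a min-based graph without edges. Here $\kappa=1-\prod_i(1-A_i)$ has degree $N$, so every product-based graph has width $N$.

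Conversely, $\pi=2^{-(A_1+\dots+A_N)}$ has a product-based graph without edges. All the variables are critical in $a_1\dots a_N$, so every base has width $N$.

The question is how far other distributions can escape this behaviour. Positivity cannot be dropped from the question. A graph whose entries are all 0 or 1 defines the same distribution under both chain rules, and a chain of copies of one variable then has width 2 and arbitrarily many relevant variables.

## 3 Bounding the number of variables

We associate an event with each relevant variable. The product-based graph ensures that each event is reasonably likely, while the base prevents more than $w$ of them from occurring together.

### 3.1 Making a variable critical

The first step is a standard property of polynomials (see [5, 12]).

**Proposition 1:** Assume (2), and let $A$ be relevant. There is a set $M$ of at most $d$ variables such that every assignment of $V\setminus M$ extends to an interpretation in which $A$ is critical.

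*Proof.* Write $\kappa=Ag+h$, where $g$ and $h$ do not involve $A$. Then $g\ne0$ and $\deg g\le d-1$. Take a monomial of $g$ of maximal degree, and let $M$ consist of its variables together with $A$.

Fixing the variables outside $M$ leaves the coefficient of this monomial unchanged. So $g$ is nonzero for some assignment of $M\setminus\{A\}$. The two values of $A$ then give different possibility degrees, and we choose the value giving the smaller one. ∎

**Definition 3:** A *patch* on $M\subseteq V$ is a map $\varphi:\Omega\to\Omega$ such that $\varphi(\xi)$ agrees with $\xi$ outside $M$, and depends only on the values of $\xi$ outside $M$.

Proposition 1 gives, for each relevant variable $A$, a patch $\varphi_A$ on at most $d$ variables such that $A$ is critical in $\varphi_A(\xi)$ for all $\xi$.

### 3.2 Random evidence

Fix $r\in(0,1]$ and let $s=r/(1+r)\le1/2$. Draw $\xi$ uniformly from $\Omega$. Independently of $\xi$ and of the other variables, declare each variable *observed* with probability $2s$. The evidence $E$ is the set of the literals of $\xi$ on the observed variables.

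**Definition 4:** A patch $\varphi$ *fits* if $\varphi(\xi)\models E$ and $t(\varphi(\xi))\subseteq E$.

When the patch fits, $\varphi(\xi)$ is a most plausible explanation of the evidence, and its reason has been observed.

**Proposition 2:** Assume (1).

(i) A patch on $M$ fits with probability at least $r^w(1+r)^{-|M|}$.

(ii) Whenever two patches $\varphi$ and $\psi$ both fit, we have $\varphi(\xi)\models t(\psi(\xi))$ and $\pi(\varphi(\xi))=\pi(\psi(\xi))$.

*Proof.* (i) Condition on the values of $\xi$ outside $M$. This determines $\omega=\varphi(\xi)$. Suppose that $t(\omega)$ has $i$ variables in $M$ and $j$ variables outside $M$. Outside $M$, the interpretation $\omega$ agrees with $\xi$ and cannot contradict $E$. Hence the patch fits exactly when the following independent conditions hold:

- each of the $j$ variables of $t(\omega)$ outside $M$ is observed (probability $2s$ each);
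- each of the $i$ variables of $t(\omega)$ in $M$ is observed with the value it has in $\omega$ (probability $s$ each);
- each other variable of $M$ is not observed with the opposite value (probability $1-s$ each).

We have $s/(1-s)=r$, $1-s=(1+r)^{-1}$ and $2s\ge r$. The conditional probability is therefore

$$(2s)^j s^i(1-s)^{|M|-i}=(2s)^j r^i(1+r)^{-|M|}\ge r^{i+j}(1+r)^{-|M|}.$$

The claim follows from $i+j\le w$ and $r\le1$.

(ii) The interpretation $\varphi(\xi)$ satisfies $E$, which contains $t(\psi(\xi))$. By (1), $\pi(\varphi(\xi))\le\pi(\psi(\xi))$. The converse inequality is symmetric. ∎

### 3.3 The trade-off

Define

$$B(w,d)=\min_{0<r\le1}\frac{(1+r)^d}{r^w}=\begin{cases}2^d&\text{if }d\le2w,\\[4pt] \dfrac{d^d}{w^w(d-w)^{d-w}}&\text{if }d>2w.\end{cases}$$

The minimum is reached at $r=1$ in the first case and at $r=w/(d-w)$ in the second. Taking $r=w/d$ gives

$$B(w,d)\le(ed/w)^w\qquad\text{for }d\ge w.\tag{3}$$

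We can now state the main result.

**Proposition 3:** A distribution of type $(w,d)$ has at most $w\,B(w,d)$ relevant variables.

*Proof.* We claim that, for every outcome of the random experiment, at most $w$ of the patches $\varphi_A$ fit.

Suppose that some patch $\varphi_{A'}$ fits, and let $t=t(\varphi_{A'}(\xi))$. Consider any $A$ such that $\varphi_A$ fits. By Proposition 2(ii), $\varphi_A(\xi)$ satisfies $t$ and has the same possibility as $\varphi_{A'}(\xi)$.

Let $\omega'$ be obtained from $\varphi_A(\xi)$ by changing the value of $A$. If $A$ did not occur in $t$, then $\omega'$ would still satisfy $t$, and (1) would give

$$\pi(\omega')\le\pi(\varphi_{A'}(\xi))=\pi(\varphi_A(\xi)).$$

This is impossible, since $A$ is critical in $\varphi_A(\xi)$. So $A$ is one of the at most $w$ variables of $t$, which proves the claim.

Taking expectations and applying Proposition 2(i), we obtain $n\,r^w(1+r)^{-d}\le w$ for every $r\in(0,1]$. ∎

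For $r=1$ all the variables are observed, and we recover the counting argument of [12]. Smaller values of $r$ exploit the fact that a patch may change many variables, while only $w$ of them need to be observed.

The proof uses only (1) and (2), and (1) is ordinal. So the bound still holds when the base merely ranks the interpretations as the product-based graph does, with the same ties. It also holds when the graph is replaced by any positive product of factors on at most $d$ variables.

## 4 From one kind of graph to the other

### 4.1 Approaching the bound

With the product, a node must be told by its parents that it is inactive. With the minimum, its entries can simply be hidden by a smaller degree elsewhere. The following example uses this difference.

**Example 2:** On the variables $A,X,Y,Z$, let $\pi=2^{-X-Y}$ when $A$ is false, and $\pi=2^{-3-Z}$ when $A$ is true. There is a product-based graph in which $A$ is the only parent of $X$, $Y$ and $Z$. There is also a min-based graph with the edges $X\to Y$ and $A\to Z$, whose entries different from 1 are

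$$\Pi(x)=\tfrac12,\quad \Pi(y\mid\neg x)=\tfrac12,\quad \Pi(y\mid x)=\tfrac14,\quad \Pi(a)=\tfrac18,\quad \Pi(z\mid a)=\tfrac1{16}.$$

Both graphs have width 2, and the four variables are relevant.

To iterate this construction, let

$$\nu(w,d)=\sum_{j=0}^{w}(w+1-j)\binom{d-1}{j}-1.$$

**Proposition 4:** For all $w,d\ge1$, there is a positive distribution with $\nu(w,d)$ relevant variables, a min-based graph of width at most $w$, and a product-based graph of width at most $d$. The two graphs follow a common ordering. Moreover,

$$w\,B(w,d)\le4w^{3/2}\,\nu(w,d),$$

and $w\,B(w,d)\le4\,\nu(w,d)$ when $w\ge d$.

*Proof.* We have $\nu(0,d)=0$ and $\nu(w,1)=w$. For $w\ge1$ and $d\ge2$, Pascal's rule gives

$$\nu(w,d)=1+\nu(w,d-1)+\nu(w-1,d-1).$$

We follow this recurrence. For $w=0$, take no variable and $\pi=1$. For $d=1$, take $\pi=2^{-(A_1+\dots+A_w)}$, with a product-based graph without edges and a complete min-based graph.

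Otherwise, let $\pi'$ and $\pi''$ be the distributions built for $(w,d-1)$ and $(w-1,d-1)$, on disjoint sets of variables. Let $A$ be a new variable, choose $0<\gamma<\min\pi'$, and put

$$\pi(\neg a,\omega',\omega'')=\pi'(\omega'),\qquad \pi(a,\omega',\omega'')=\gamma\,\pi''(\omega'').$$

This distribution is normal and positive, and all its variables are relevant. In both graphs, $A$ is a root with $\Pi(a)=\gamma$ and $\Pi(\neg a)=1$. It comes first in the ordering, followed by the variables of $\pi'$ and then by those of $\pi''$.

*The product-based graph.* Add $A$ as a parent of every other node. The nodes of $\pi'$ keep their tables when $A$ is false, and have all entries equal to 1 when $A$ is true. The nodes of $\pi''$ do the opposite. The product is $\pi$, and the width is at most $d$.

*The min-based graph.* Leave the graph of $\pi'$ unchanged, and add $A$ as a parent of the nodes of $\pi''$. When $A$ is false, their entries are all 1. When $A$ is true, each former entry $\alpha<1$ becomes $\gamma\alpha$, and the entries 1 are kept. The minimum is $\pi'(\omega')$ when $A$ is false. When $A$ is true, it is $\min(\pi'(\omega'),\gamma\pi''(\omega''))=\gamma\pi''(\omega'')$. The width is at most $w$.

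It remains to compare $\nu$ and $B$. By Pascal's rule,

$$\nu(w,d)+1\ \ge\ 2\sum_{j<w}\binom{d-1}{j}+\binom{d-1}{w}=\sum_{j\le w}\binom dj.\tag{4}$$

- If $d\le w$, then $\nu+1=2^{d-1}\left(w+1-\frac{d-1}2\right)\ge2^{d-2}(w+3)$. Hence $\nu\ge w2^{d-2}=wB/4$.
- If $w<d\le2w$, then (4) gives $\nu\ge2^{d-1}-1\ge B/4$.
- If $d>2w$, then (4) gives $\nu\ge\binom dw$. The standard estimate $\binom dw\ge B(w,d)/\sqrt{8w(1-w/d)}$ [10, Chapter 10] yields $\nu\ge B/\sqrt{8w}$. ∎

### 4.2 From the minimum to the product

**Proposition 5:** Let $\pi$ be positive, with a base or a min-based graph of width at most $w$, and with $n\ge w2^w$ relevant variables. Every product-based graph of $\pi$ has width at least

$$\frac we\left(\frac nw\right)^{1/w}.$$

For each $w$ and infinitely many $n$, some such min-based graph has an equivalent product-based graph whose width is less than four times this bound.

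*Proof.* Let $d$ be the width of a product-based graph. Proposition 3 gives $w2^w\le n\le w2^d$, so $d\ge w$. By (3), $n\le w(ed/w)^w$, which is the required inequality.

For large $d$, the distribution of Proposition 4 has $n\ge\binom dw\ge(d/w)^w$ relevant variables. Thus $d\le wn^{1/w}$. The ratio to the lower bound is at most $e\,w^{1/w}<4$. ∎

For instance, every positive min-based tree with $n$ relevant variables requires, with the product, a node having $\Omega(\sqrt n)$ parents. The full table of this node has $2^{\Omega(\sqrt n)}$ entries.

### 4.3 From the product to the logical base

In this direction we can also bound the number of clauses, whatever their length.

**Proposition 6:** Let $\pi$ be positive, with a product-based graph of width at most $d$ and with $n$ relevant variables. Every base and every min-based graph of $\pi$ has width at least $n/2^d$. Every base of $\pi$ has at least $2^{n/2^d}-1$ clauses.

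For each $d$ and infinitely many $n$, some such distribution has a min-based graph of width at most $4n/2^d$, and a base with at most $n2^{4n/2^d}$ clauses.

*Proof.* Take a base with $m$ clauses, and draw $\omega$ uniformly. By Proposition 1, each relevant variable is critical with probability at least $2^{-d}$. Critical variables occur in the reason, so $\mathbb E\,|t(\omega)|\ge n/2^d$. This proves the bound on the width.

The random variable $t(\omega)$ has at most $m+1$ values. It takes a value $t$ only if $\omega\models t$, hence with probability at most $2^{-|t|}$. Its Shannon entropy $H$ therefore satisfies

$$\log_2(m+1)\ge H\ge\mathbb E\,|t(\omega)|\ge n/2^d.$$

For the last statement, apply Proposition 4 with $w\ge d$. Then $w\le4n/2^d$, and the min-based graph has at most $n2^w$ entries. ∎

So the growth observed in the example of [1] is unavoidable. For fixed $d$, every positive product-based graph needs a number of clauses exponential in its number of relevant variables.

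## 5 Encoding distributions into decision trees

We now describe the structure of the distributions of type $(w,d)$. A *decision tree* for $\pi$ tests one variable at each internal node, and $\pi$ is constant on the interpretations reaching any given leaf. The next proof adapts the method of Nisan and Smolensky (see [5]) and of Midrijānis [11], which tests a set of variables meeting all the monomials of maximal degree. In a possibilistic base, such a set is supplied by the most certain clause.

**Proposition 7:** A distribution of type $(w,d)$ has a decision tree of depth at most $wd$. Given $d$ and a base $\Sigma$ of width at most $w$, the possibility $\Pi(E)$ of a consistent set of literals $E$ can be computed in time $2^{wd}$ times a polynomial in the input size.

*Proof.* Let $E$ be the current partial assignment. If no model of $E$ falsifies a clause of $\Sigma$, then $\pi=1$ on the models of $E$, and we stop.

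Otherwise, let $(C\ \alpha)$ be most certain among the formulas falsified by some model of $E$. Then $\pi$ is constantly $1-\alpha$ on the models of $E\wedge\neg C$. Test all the unassigned variables of $C$, and call this a round.

Suppose that the restriction of $\kappa$ to $E$ has degree $j\ge1$. A monomial of degree $j$ containing no variable of $C$ would keep its coefficient after substituting $\neg C$. This is impossible, since that substitution gives a constant. Thus every monomial of degree $j$ contains a tested variable, and the degree is at most $j-1$ after the round, whatever the answers.

By (2), the restriction is constant after $d$ rounds, so we may stop there. Starting from $E=\emptyset$ gives the tree. Starting from an arbitrary $E$ gives at most $2^{wd}$ leaves. We obtain $\Pi(E)$ by evaluating $\pi_\Sigma$ on one interpretation per leaf and taking the maximum. ∎

The algorithm does not need the product-based graph, only its existence. The tree shows that $\pi$ takes at most $2^{wd}$ values. Random evidence gives a much smaller bound when $d$ is large.

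**Proposition 8:** A distribution of type $(w,d)$ takes at most $B(w,wd)\le(ed)^w$ distinct values.

*Proof.* For each value $\lambda$ of $\pi$, choose a leaf of the tree with this value. Let $\varphi_\lambda$ overwrite an interpretation with the literals on the path to that leaf. This is a patch on at most $wd$ variables, and $\pi(\varphi_\lambda(\xi))=\lambda$ for all $\xi$.

By Proposition 2(ii), no two of these patches fit together. By Proposition 2(i), each fits with probability at least $r^w(1+r)^{-wd}$. Optimizing over $r$ and applying (3) gives the result. ∎

The following example shows that the depth $wd$ is optimal, and that $(ed)^w$ cannot be replaced by less than $(d+1)^w$.

**Example 3:** Take $w$ blocks of variables $A_{j,1},\dots,A_{j,d}$, for $j=1,\dots,w$. Let $h_j$ be the largest $i$ such that $A_{j,i}$ is true, or 0 if there is none. Put

$$\kappa=\sum_{j=1}^w(d+1)^{j-1}h_j.$$

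The distribution $2^{-\kappa}$ is a product of normal distributions on the blocks, so it has a product-based graph of width $d$. It also has a base of width $w$. For each nonzero $(i_1,\dots,i_w)\in\{0,\dots,d\}^w$, take the clause $\bigvee_{j:i_j>0}\neg a_{j,i_j}$ with certainty $1-2^{-\sum_j(d+1)^{j-1}i_j}$.

This distribution takes $(d+1)^w$ values. When all the variables are false, changing any one of them changes $\pi$. Hence every decision tree has depth at least $wd$.

## 6 Inference with both graphs

With a single graph of either kind, computing $\Pi(E)$ is NP-hard, even for positive graphs of width 4. Indeed, given a set of 3-clauses, take their variables as roots with all entries equal to 1. For each clause add a child $X$ of its variables, whose only entry different from 1 is $\Pi(x\mid u)=1/2$, where $u$ falsifies the clause. The conjunction of these literals $x$ has possibility 1 exactly when the clauses are satisfiable.

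When both graphs have tables of polynomial size, $w$ and $d$ are logarithmic, and Proposition 7 gives quasi-polynomial time. We can do better if the graphs follow a common ordering $A_1,\dots,A_N$, in which parents precede their children. Let $m_i(\omega)$ and $p_i(\omega)$ be the entries selected by $\omega$ at the node $A_i$, in the min-based and in the product-based graph respectively.

**Proposition 9:** Suppose that the two graphs follow a common ordering and define the same positive distribution $\pi$. For every real function $F$ on $(0,\infty)$ and every $\omega$,

$$F(\pi(\omega))=F(1)+\sum_{i=1}^N\left[F(m_i(\omega))-F\!\left(\frac{m_i(\omega)}{p_i(\omega)}\right)\right].\tag{5}$$

*Proof.* Let $\pi_i(\omega)$ be the possibility of the first $i$ literals of $\omega$, with $\pi_0=1$. In either graph, the remaining variables can be assigned in order using only entries equal to 1. So $\pi_i$ is both $\min_{j\le i}m_j$ and $\prod_{j\le i}p_j$, and

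$$\pi_i=\min(\pi_{i-1},m_i)=\pi_{i-1}\,p_i.$$

If $p_i(\omega)=1$, then $F(\pi_i(\omega))-F(\pi_{i-1}(\omega))$ and the $i$-th term of (5) are both zero.

If $p_i(\omega)<1$, positivity gives $\pi_i(\omega)<\pi_{i-1}(\omega)$. Hence $\pi_i(\omega)=m_i(\omega)$ and $\pi_{i-1}(\omega)=m_i(\omega)/p_i(\omega)$.

In both cases the $i$-th term equals $F(\pi_i(\omega))-F(\pi_{i-1}(\omega))$, and the sum telescopes. ∎

Each term of (5) involves only the two families of one node. This allows us to replace maximization by counting.

**Proposition 10:** Let a min-based graph and a product-based graph follow a common ordering, and be given by full tables of positive rational numbers. Their equivalence can be decided in polynomial time. If they are equivalent, then for any consistent set of literals $E$ one can compute in polynomial time $\Pi(E)$, and the number of models of $E$ at each possibility level.

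*Proof.* Suppose first that the graphs are equivalent. Every value $\lambda$ of $\pi$ is 1 or an entry of the min-based graph. For each such candidate, let $F$ be the indicator function of $\{\lambda\}$, and average (5) over the models of $E$.

The left side becomes the proportion of these models having possibility $\lambda$. To average the $i$-th term on the right, enumerate the assignments of the union of the two families of $A_i$ which are compatible with $E$. Their number is at most the product of the sizes of the two tables. This gives all the counts, and $\Pi(E)$ is the largest $\lambda$ with a nonzero count.

For the equivalence test, note that the graphs are equivalent if and only if their restrictions to $A_1,\dots,A_i$ are equivalent for every $i$, since these restrictions define the marginals. Suppose that this has been checked for $i-1$. For each assignment $u$ of the union of the two families of $A_i$, the first part lists the values $\lambda$ taken by $\pi_{i-1}$ on the interpretations compatible with $u$. Equivalence holds for $i$ exactly when $\min(\lambda,m_i(u))=\lambda\,p_i(u)$ for all these pairs $(u,\lambda)$. ∎

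A common ordering does not make the decision trees much shallower. Göös, Pitassi and Watson [7] construct, for arbitrarily large $k$, a disjunction $f$ of mutually exclusive conjunctions of at most $k$ literals whose decision trees have depth at least $k^2/(\log k)^{O(1)}$.

Take the variables of $f$ as roots with all entries equal to 1. For each conjunction $u$, add a child $X_u$ of its variables, whose only entry different from 1 is $\Pi(x_u\mid u)=1/2$. No interpretation selects two such entries, so the two chain rules agree on this graph, which has width at most $k+1$. When all the $X_u$ are true, $\pi=1/2$ exactly on the models of $f$. The decision trees of $\pi$ therefore have nearly quadratic depth.

## 7 Conclusion

For positive distributions over binary variables, sparse min-based graphs and sparse product-based graphs have few models in common. The largest number of relevant variables compatible with widths $w$ and $d$ lies between $\nu(w,d)$ and $wB(w,d)$, and these two quantities differ by a factor at most $4w^{3/2}$. In a large sparse model, the choice of conditioning therefore cannot be undone by adjusting the degrees or by reordering the variables. The distributions which are sparse in both senses have shallow decision trees, and inference on them is correspondingly easy.

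Three questions remain open. The first is whether $\nu(w,d)$ is the exact maximum number of relevant variables. The second is whether $(d+1)^w$ is the exact maximum number of possibility levels for type $(w,d)$. The third is whether inference remains polynomial when the two graphs follow different orderings.
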